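# The Precision Limit of a Single Measurement Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single randomly chosen measurement setting can reveal linear and nonlinear properties $\mathrm{tr}(O\rho^t)$ of an $n$-qubit state. If the setting is informationally incomplete, however, some error survives any number of shots. We determine this error for the best observable-independent setting with $a$ ancillary qubits. The order $t$ is fixed, circuit depth is unrestricted, and the estimate must succeed with probability $2/3$ for each fixed state and each fixed observable with $\|O\|\le1$. Without ancillas, the worst-case error is a constant. For $1\le a\le n-\mathcal O(1)$, it is $\Theta(2^{-(n+3a)/4})$ for $t=1$ and $\Theta(2^{-n/2-a})$ for every $t\ge2$. One ancillary qubit therefore gives exponentially small error, whereas collision-based estimation guarantees $\mathcal O(2^{-a/2})$ for general observables. The lower bounds hold for arbitrary POVMs with $2^{n+a}$ outcomes, already for Pauli expectation values and state moments. The protocol uses $\mathcal O(n2^{2n+a})$ shots, which for $t=1$ is optimal at this precision up to the factor $n$.

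---

Randomized measurements predict many properties of a quantum state from data collected before those properties are chosen [1]. Since changing a circuit usually costs more than repeating it, much effort has gone into reusing measurement settings [2–5]. In the extreme case, one circuit serves the whole experiment. With about $n$ ancillary qubits, such a circuit can be informationally complete on $n$ qubits [6,7].

Li, Chen, Qin, Yang, and Zhou showed that far fewer ancillas suffice [8]. Their *collision-based nonlinear estimation* (CBNE) applies one random unitary to the system and $a$ ancillas. For every bounded observable $O$, it estimates $\mathrm{tr}(O\rho^t)$ within $\mathcal O(2^{-a/2})$. Each further bit of precision thus costs two ancillas.

This raises a question that sample complexity does not address. How precise can one setting be, if its distribution and the postprocessing are optimal and shots are free?

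In this work, we answer this question up to constant factors for $a\le n-\mathcal O(1)$. The first ancilla turns out to be worth $n/4-\mathcal O(1)$ bits of precision for linear properties and $n/2-\mathcal O(1)$ bits for nonlinear ones. Each further ancilla is worth $3/4$ of a bit and one bit, respectively. A protocol that we call *multilevel Nyström estimation* (MNE) attains these limits.

*Single-setting protocols*—Let $d=2^n$ and $m=2^{n+a}$. A single-setting protocol draws one unitary on $n+a$ qubits from a distribution independent of $\rho$ and $O$. It applies this unitary to each of $N$ copies of $\rho\otimes|0^a\rangle\langle0^a|$ and measures in the computational basis. Equivalently, it repeats one rank-one POVM with $m$ outcomes. The observable is supplied afterwards, and the postprocessing is arbitrary.

The protocol has *error $\epsilon$ at order $t$* if its output $\hat o$ satisfies
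$$
\Pr\{|\hat o-\mathrm{tr}(O\rho^t)|\le\epsilon\}\ge 2/3 \tag{1}
$$
for each fixed state $\rho$ and each fixed Hermitian $O$ with $\|O\|\le1$. As in Ref. [8], the probability includes the choice of setting. Let $\epsilon_t(n,a)$ be the infimum of the error over all protocols and all finite $N$. It vanishes for $a\ge n$, where an informationally complete POVM is available.

*Multilevel Nyström estimation*—A POVM with $m\ge2d$ outcomes can measure $\Theta(m)$ matrix elements $x^\dagger\rho y$ for freely chosen vectors $x,y$. The vectors may all lie in a small subspace, which is impossible for an orthonormal basis. This freedom is what the first ancilla provides.

To see how it helps, take a Gaussian $d\times r$ matrix $\Omega$. The product $\rho\Omega$ determines a Nyström approximation of $\rho$ with operator-norm error $\mathcal O(1/r)$. Measuring it costs order $dr$ outcomes, so only $r\approx m/d$ is affordable.

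The correction from rank $r$ to rank $2r$ is small, however, and it suffices to view it through $s\approx m/r$ random rows. This adds variance $\mathcal O(d/(s^2r))$ to the estimate of $\mathrm{tr}(O\rho)$. We keep doubling $r$ and halving $s$ until $r\approx s\approx\sqrt m$, and then measure a full square block of the remainder. The result is an estimator $\hat\rho$ whose variance on $O$ is $\mathcal O(d/m^{3/2})$. Products of independent copies of $\hat\rho$, all obtained from the same POVM, give the higher orders.

The full protocol is Algorithm 1 in the End Matter. Its performance is proved in Supplementary Material (SM) Sec. S2.

**Theorem 1.** *Suppose $t\ge1$ is a constant integer and $1\le a\le n$. MNE uses one setting and $N=\mathcal O(dm\log d)$ shots. For each fixed $\rho$ and $O$ with $\|O\|\le1$, with probability at least $0.9$ its outputs satisfy*
$$
|\hat o_1-\mathrm{tr}(O\rho)|=\mathcal O\!\left(\frac{\sqrt d}{m^{3/4}}\right),\qquad
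|\hat o_k-\mathrm{tr}(O\rho^k)|=\mathcal O\!\left(\frac{\sqrt d}{m}\right)\quad(2\le k\le t).
$$

Three features distinguish this guarantee from that of CBNE (see Table I).

**First**, one ancilla gives exponentially small error with no assumption on the rank of $\rho$ or the Frobenius norm of $O$.

**Second**, nonlinear properties are determined more precisely than linear ones.

**Third**, the guarantee improves even for the moments $p_t=\mathrm{tr}(\rho^t)$, where the error falls as $2^{-a}$ instead of $2^{-a/2}$.

*Optimality*—Both rates are optimal in a broader model. An *$m$-outcome protocol* is defined as above, except that it may draw any POVM with at most $m$ outcomes (see SM Sec. S3 for the proof).

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for $d\le m\le cd^2$ and every $m$-outcome protocol, with any number of shots.*

*(i) If Eq. (1) holds at $t=1$ for all states and all Pauli observables, then $\epsilon=\Omega(\sqrt d/m^{3/4})$.*

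*(ii) If Eq. (1) holds at a fixed $t\ge2$ for all states and $O=I$, then $\epsilon=\Omega(\sqrt d/m)$.*

The proof uses only the dimension of the span of the effects, so it also covers $N_U$ nonadaptively chosen bases, with $m=N_Ud$. Taking $m=d$ in part (ii) shows that CBNE has optimal precision for moments when no ancilla is used. For general observables, the first ancilla is indispensable (SM Sec. S4).

**Theorem 3.** *For all sufficiently large $n$ and all $t\ge1$, no single-setting protocol with $a=0$ has error $1/40$, even on pure states.*

Together, Theorems 1–3 give, for fixed $t$,
$$
\epsilon_t(n,a)=\begin{cases}
\Theta(1), & a=0,\\
\Theta(2^{-(n+3a)/4}), & t=1,\ \ 1\le a\le n-\mathcal O(1),\\
\Theta(2^{-n/2-a}), & t\ge2,\ \ 1\le a\le n-\mathcal O(1).
\end{cases}
$$
For $\epsilon\le1/40$ and large $n$, the minimal number of ancillas is therefore
$$
\tfrac43\log_2\epsilon^{-1}-\tfrac n3\quad(t=1),\qquad\qquad \log_2\epsilon^{-1}-\tfrac n2\quad(t\ge2),
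$$
clipped to the interval $[1,n]$, up to an additive constant depending on $t$.

Saving ancillas costs shots. Classical shadows with fresh settings estimate $\mathrm{tr}(O\rho)$ from $\mathcal O(d/\epsilon^2)$ shots [1], and MNE uses more. The next theorem shows that this is unavoidable (SM Sec. S3).

**Theorem 4.** *Under the assumptions of Theorem 2(i), if $\epsilon\le c\sqrt{d/m}$, then $N=\Omega(d^3/(m^2\epsilon^4))$.*

With one ancilla, this reads $N=\Omega(d/\epsilon^4)$. At the linear precision of Theorem 1, it reads $N=\Omega(dm)$, which matches MNE up to the factor $\log d$.

*Conclusion*—We have determined how the precision of one observable-independent setting depends on the number of ancillas, for all fixed orders and $a\le n-\mathcal O(1)$. The result is information-theoretic. MNE uses a general $(n+a)$-qubit unitary and $\mathrm{poly}(d)$ postprocessing time, and its constants are not optimized. It remains open whether short circuits reach the same limits, and how many shots are necessary to reach them for $t\ge2$.

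## End Matter

*Comparison with previous works*—Table I lists the single-setting error guarantees. SM Sec. S5 discusses related work and the origins of the techniques.

**Table I.** Error with unlimited shots, up to constants, for $1\le a\le n-\mathcal O(1)$, worst-case $\|O\|\le1$, and fixed $t\ge2$.

| Target | CBNE [8] | MNE | Lower bound |
|---|---|---|---|
| $\mathrm{tr}(O\rho)$ | $2^{-a/2}$ | $2^{-(n+3a)/4}$ | $2^{-(n+3a)/4}$ |
| $\mathrm{tr}(O\rho^t)$ | $2^{-a/2}$ | $2^{-n/2-a}$ | $2^{-n/2-a}$ |
| $\mathrm{tr}(\rho^t)$ | $2^{-(n+a)/2}$ | $2^{-n/2-a}$ | $2^{-n/2-a}$ |

*Complete algorithm of the MNE protocol*—Theorem 1 is trivial when $d$ is bounded in terms of $t$, so assume that $d$ is large. Let $\mu$ be the largest power of $4$ not exceeding $m/(500t)$. Set $r_0=\max\{1,\mu/d\}$ and $L=\log_2(\sqrt\mu/r_0)$. For $0\le j\le L$, define
$$
r_j=2^jr_0,\qquad \gamma_j=2^{-\min\{j,L-j\}/4},\qquad s_j=\lceil\gamma_j\mu/r_j\rceil .
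$$
Also set $r_{L+1}=s_{L+1}=\sqrt\mu$ and $\gamma_{L+1}=1$. Then $r_j\le s_j\le d$ for all $j$.

**Algorithm 1 (MNE).** Steps 1, 2, 4, and 5 are performed for $t$ independent sets of matrices, which share the measurement in Step 3.

1. Draw independent complex Gaussian matrices $\Omega$ of size $d\times\sqrt\mu$ and $S_j,T_j$ of size $d\times s_j$, for $0\le j\le L+1$. If $\mu\ge d$, instead take $S_0$ and $T_0$ to be $\sqrt d$ times independent Haar unitaries. Let $\Omega_j$ consist of the first $r_j$ columns of $\Omega$.

2. The *blocks* are the pairs $(S_j,\Omega_j)$, $(T_j,\Omega_j)$, $(S_{L+1},T_{L+1})$, and the *core* $(\Omega,\Omega)$. For each block $(X,Y)$, with columns $x_1,\dots,x_s$ and $y_1,\dots,y_r$, form the effects
$$
\frac{v_{ik\zeta}v_{ik\zeta}^\dagger}{72dm},\qquad v_{ik\zeta}=\sqrt s\,x_i+\zeta\sqrt r\,y_k,\qquad \zeta\in\{\pm1,\pm\mathrm i\}.
$$

3. Complete all these effects to one rank-one POVM and measure $N$ copies of $\rho$. Draw $N'\sim\mathrm{Poisson}(N/2)$, and let $n_{ik\zeta}$ be the outcome counts among the first $N'$ shots.

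4. For each block, estimate $X^\dagger\rho Y$ by the matrix with entries
$$
[X,Y]_{ik}=\frac{36dm}{N\sqrt{rs}}\sum_\zeta\bar\zeta\,n_{ik\zeta}.
$$

5. For $0\le j\le L$, let $\hat K_j$ be the leading $r_j\times r_j$ corner of the Hermitian part of $[\Omega,\Omega]$, and let $C_j=(\hat K_j+2I)^{-1}$. Pad these matrices with zeros as needed, and set $C_{-1}=C_{L+1}=0$. Compute
$$
\hat\rho=\sum_{j=0}^{L+1}\frac{S_j[S_j,\Omega_j](C_j-C_{j-1})[T_j,\Omega_j]^\dagger T_j^\dagger}{s_j^2}
+\frac{S_{L+1}[S_{L+1},T_{L+1}]T_{L+1}^\dagger}{\mu}. \tag{2}
$$

6. Given $O$, output $\hat o_k=\mathrm{Re}\,\mathrm{tr}(O\hat\rho_1\cdots\hat\rho_k)$ for $k=1,\dots,t$.

The algorithm outputs zero if a matrix in Step 1 has norm above $3\sqrt d$, if $N'>N$, or if an inverse in Step 5 does not exist.

# Supplementary Material

## S1. Preliminaries

We write $\|\cdot\|$ for the operator norm (the Euclidean norm on vectors) and $\|\cdot\|_p$ for Schatten norms. Implied constants may depend on $t$. A Gaussian matrix has independent standard complex normal entries.

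Let $G$ be a $d\times r$ Gaussian matrix and $W=GG^\dagger/r$. Wick's formula gives, for every matrix $A$,
$$
\mathbb EW=I,\qquad \mathbb E|\mathrm{tr}\,A(W-I)|^2=\|A\|_2^2/r,\qquad \mathbb E\,\mathrm{tr}\,W^3=\mathcal O(d+d^3/r^2). \tag{S1}
$$
We also use three standard facts.

**Norm bounds** [9]. If $r\le d$, then $\|G\|\le3\sqrt d$ except with probability $\mathcal O(e^{-\Omega(d)})$. Next, fix a matrix $A$ and a subspace of dimension at most $r/c_0$, where $c_0$ is a large absolute constant. Except with probability $\mathcal O(e^{-\Omega(r)})$,
$$
\|G^\dagger A\|=\mathcal O(\sqrt r\|A\|+\|A\|_2),\qquad \|G^\dagger x\|\ge\tfrac12\sqrt r\|x\|\ \text{ on the subspace}. \tag{S2}
$$

**Gaussian Poincaré inequality.** A smooth square-integrable function $f$ of countably many standard complex normals satisfies $\mathrm{Var}f\le\frac12\mathbb E\|\nabla f\|^2$. The gradient is taken in the real and imaginary parts.

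**Latała's inequality** [10]. If a matrix $\Xi$ has independent centered entries $\xi_{ik}$, then $\mathbb E\|\Xi\|$ is at most an absolute constant times
$$
\max_i\Big(\sum_k\mathbb E|\xi_{ik}|^2\Big)^{1/2}+\max_k\Big(\sum_i\mathbb E|\xi_{ik}|^2\Big)^{1/2}+\Big(\sum_{i,k}\mathbb E|\xi_{ik}|^4\Big)^{1/4}.
$$

## S2. Estimation of $\mathrm{tr}(O\rho^t)$ with the MNE protocol

Section A checks the measurement and bounds its shot noise. Section B bounds the Nyström residual, Sec. C gives the variance of $\hat\rho$, and Sec. D proves Theorem 1.

### A. The measurement and its shot noise

Since $s_jr_j\le2\gamma_j\mu$ and $\sum_{j\le L}\gamma_j<12.6$, one set of blocks has at most $55\mu$ entries. Step 2 therefore produces at most $220t\mu\le m/2$ effects.

If $\|X\|,\|Y\|\le3\sqrt d$, the effects of a block sum to
$$
\frac{4rs(XX^\dagger+YY^\dagger)}{72dm}\le\frac{rs}{m}I.
$$
All effects together thus sum to at most $I$. Diagonalizing the remainder adds at most $d\le m/2$ rank-one effects. Finally, a POVM $\{w_bw_b^\dagger\}$ with at most $m$ outcomes is realized by any unitary that extends the isometry $\sum_b|b\rangle w_b^\dagger$. Hence Step 3 needs only $a$ ancillas.

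Call $[X,Y]-X^\dagger\rho Y$ the *error* of a block.

**Lemma S1.** *Let $N$ be a sufficiently large constant multiple of $dm\ln d$. The data of Algorithm 1 can be coupled to idealized data that agree with them with probability at least $0.95$ and have the following properties, conditionally on the matrices of Step 1.*

*(i) The errors of distinct blocks are independent, and the law of each depends only on its own two matrices.*

*(ii) Each core error has operator norm at most $1$.*

*(iii) In every other $s\times r$ block, the error entries are independent and centered, with variance at most $1/r$.*

*Proof.* Call a matrix *good* if its norm is at most $3\sqrt d$ and each column $x$ obeys $x^\dagger\rho x\le10\ln d$. For Gaussian $x$, convexity gives $\mathbb Ee^{x^\dagger\rho x/2}\le2$. By Jensen's inequality, the same holds for $x$ uniform on the sphere of radius $\sqrt d$. So all matrices are good with probability $1-o(1)$, and likewise $N'\le N$.

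For every draw of the matrices, generate independent Poisson counts with means $Nv^\dagger\rho v/(144dm)$. On the events above, these can be coupled to equal the actual counts. The identity
$$
\sum_\zeta\bar\zeta\,v_{ik\zeta}^\dagger\rho v_{ik\zeta}=4\sqrt{rs}\,x_i^\dagger\rho y_k
$$
shows that each error entry $\xi$ is centered. For a block of good matrices, its variance is
$$
\sigma^2=\frac{36dm}{N}\left(\frac{x_i^\dagger\rho x_i}{r}+\frac{y_k^\dagger\rho y_k}{s}\right)\le\frac\beta r,
$$
where $\beta\le1$ can be made any small constant.

The prefactor $h$ in Step 4 also satisfies $h\le\beta/r$. Thus $\mathbb E|\xi|^4\le3\sigma^4+h^2\sigma^2\le4\beta^2/r^2$. Latała's inequality bounds the expected norm of a good core's error by $\mathcal O(\sqrt\beta)$.

Now replace the error by zero in each block that contains a matrix that is not good, and in each core whose error has norm above $1$. This gives (i)–(iii). For small $\beta$, Markov's inequality gives the stated probability. ∎

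We work with the idealized data for the rest of this section.

### B. The Nyström residual

**Lemma S2.** *Let $\Omega$ be a $d\times r$ Gaussian matrix and $K=\Omega^\dagger\rho\Omega$. For any Hermitian $\Xi$ with $\|\Xi\|\le1$, put*
$$
C=(K+\Xi+2I)^{-1},\qquad Y=\begin{pmatrix}\rho\Omega\\ r^{-1/2}I_r\end{pmatrix},\qquad R=(\rho\oplus0)-YCY^\dagger .
$$
*Then $\|R\|\le\chi/r$ and $\|R\|_1\le\chi$, where $\chi$ does not depend on $\Xi$ and $\mathbb E\chi^2=\mathcal O(1)$.*

*Proof.* Let $\Psi=\rho^{1/2}\Omega$, and for $\lambda>0$ define
$$
\Delta_\lambda=\rho-\rho\Omega(K+\lambda I)^{-1}\Omega^\dagger\rho=\rho^{1/2}(I+\Psi\Psi^\dagger/\lambda)^{-1}\rho^{1/2}.
$$
Since $(K+3I)^{-1}\le C\le(K+I)^{-1}$, the upper left block of $R$ lies between $0$ and $\Delta_3\le3\Delta_1$. Its trace is at most $1$.

For the off-diagonal blocks, $\Psi(K+I)^{-2}\Psi^\dagger\le(I+\Psi\Psi^\dagger)^{-1}$ gives $\|\rho\Omega(K+I)^{-1}\|^2\le\|\Delta_1\|$. Also, $(K+I)C=I-(I+\Xi)C$ has norm at most $3$. These blocks therefore have norm at most $3\sqrt{\|\Delta_1\|/r}$. The lower right block has norm at most $1/r$. The last three blocks have rank at most $r$, so we may take $\chi=6(1+r\|\Delta_1\|)$.

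Let $\Pi$ project onto the eigenvectors of $\rho$ with eigenvalue above $c_0/r$. Apply Eq. (S2) to the range of $\Pi$ and to $A=(I-\Pi)\rho^{1/2}$. On the resulting event, every $x=\rho^{1/2}y$ satisfies
$$
\|\Pi x\|\le\frac2{\sqrt r}\big(\|\Psi^\dagger y\|+\mathcal O(1)\|y\|\big),\qquad \|(I-\Pi)x\|\le\sqrt{c_0/r}\,\|y\|.
$$
Hence $\rho\le\mathcal O(1/r)(I+\Psi\Psi^\dagger)$, which means $\|\Delta_1\|=\mathcal O(1/r)$. Off this event we use $\|\Delta_1\|\le1$. Since $r^2e^{-\Omega(r)}$ is bounded, $\mathbb E\chi^2=\mathcal O(1)$. ∎

### C. Expectation and variance of $\hat\rho$

**Lemma S3.** *The matrix $Z=\hat\rho-\rho$ is centered. There is a deterministic $Q\ge0$ such that, for all $X\in\mathbb C^{d\times d}$,*
$$
\mathbb E|\mathrm{tr}(XZ)|^2\le\mathrm{tr}[Q(XX^\dagger+X^\dagger X)], \tag{S3}
$$
*with $\|Q\|=\mathcal O(d/m^2)$ and $\|Q\|_2=\mathcal O(\sqrt d/m^{3/2})$.*

*Proof.* Condition on $\Omega$ and the core error. Let $Y_j,R_j$ be the matrices of Lemma S2 for $\Omega_j$ and $C_j$, where $0\le j\le L$. Define
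$$
D_j=Y_j(C_j-C_{j-1})Y_j^\dagger\quad(0\le j\le L),\qquad D_{L+1}=R_L .
$$
Let $\Xi_j$ be the error of $(S_j,\Omega_j)$, and form the $d\times(d+r_j)$ matrix
$$
\mathsf A_j=s_j^{-1}S_j\,\big(S_j^\dagger,\ \sqrt{r_j}\,\Xi_j\big).
$$
Define $\mathsf B_j$ from $T_j$ in the same way. With $\Xi'$ the error of $(S_{L+1},T_{L+1})$, Eq. (2) becomes
$$
\hat\rho=\sum_{j=0}^{L+1}\mathsf A_jD_j\mathsf B_j^\dagger+\mu^{-1}S_{L+1}\Xi'T_{L+1}^\dagger. \tag{S4}
$$
The matrices $\mathsf A_j,\mathsf B_j$ are conditionally independent, with mean $J=(I_d,0)$. The sum $\sum_jJD_jJ^\dagger$ telescopes to $\rho$, so $Z$ is conditionally centered.

*Variance of one level.* By Eq. (S1) and Lemma S1(iii), every fixed $F$ obeys
$$
\mathbb E|\mathrm{tr}[(\mathsf A_j-J)F]|^2\le\|F\|_2^2/s_j, \tag{S5}
$$
and the same holds for $\mathsf B_j$. Drop the index $j$ and expand
$$
\mathsf AD\mathsf B^\dagger-JDJ^\dagger=(\mathsf A-J)DJ^\dagger+JD(\mathsf B-J)^\dagger+(\mathsf A-J)D(\mathsf B-J)^\dagger .
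$$
The three terms are uncorrelated. Apply Eq. (S5) to each, and for the third apply it again to the entries of $D(\mathsf B-J)^\dagger X$. This bounds the conditional variance of $\mathrm{tr}(X\mathsf AD\mathsf B^\dagger)$ by
$$
\frac{\mathrm{tr}[JD^2J^\dagger(XX^\dagger+X^\dagger X)]}{s}+\frac{\|D\|_2^2\|X\|_2^2}{s^2}.
$$
The last term of Eq. (S4) is uncorrelated with the others and contributes at most $\mu^{-3/2}\|X\|_2^2$.

*Size of $D_j$.* For $1\le j\le L$, we have $D_j=R'_{j-1}-R_j$. Here $R'_{j-1}$ is $R_{j-1}$ conjugated by the contraction $I_d\oplus2^{-1/2}I$ and padded with zeros.

At level zero, $D_0=(\rho\oplus0)-R_0$. If $\mu<d$, then $r_0=1$ and we keep this expression. If $\mu\ge d$, then $\mathsf A_0(\rho\oplus0)\mathsf B_0^\dagger=\rho$ is deterministic, so we replace $D_0$ by $-R_0$ in the variance bound.

In every case, Lemma S2 gives $\|D_j\|\le\chi_j/r_j$ and $\|D_j\|_1\le\chi_j$ with $\mathbb E\chi_j^2=\mathcal O(1)$. Therefore
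$$
\mathbb E\|D_j^2\|=\mathcal O(r_j^{-2}),\qquad \mathbb E\|D_j^2\|_2=\mathcal O(r_j^{-3/2}),\qquad \mathbb E\|D_j\|_2^2=\mathcal O(r_j^{-1}).
$$

*Sum over levels.* Equation (S3) now holds with
$$
Q=\sum_j\mathbb E\left[\frac{JD_j^2J^\dagger}{s_j}+\frac{\|D_j\|_2^2}{s_j^2}I\right]+\mu^{-3/2}I .
$$
Use $s_j\ge\gamma_j\mu/r_j$ and $r_0\ge\mu/d$. The bound $\gamma_j\ge2^{-j/4}$ gives the first two geometric sums below, and $\gamma_j\ge2^{-(L-j)/4}$ for $j\le L$ gives the third:
$$
\sum_j\frac1{s_jr_j^2}=\mathcal O\Big(\frac d{\mu^2}\Big),\qquad
\sum_j\frac1{s_jr_j^{3/2}}=\mathcal O\Big(\frac{\sqrt d}{\mu^{3/2}}\Big),\qquad
\sum_j\frac1{s_j^2r_j}=\mathcal O\Big(\frac1{\mu^{3/2}}\Big).
$$
Since $\mu=\Theta(m)$, $\mu\le d^2$, and $\|I\|_2=\sqrt d$, both bounds on $Q$ follow. ∎

### D. Proof of Theorem 1

For $k=1$, Eq. (S3) bounds the mean squared error by $2\,\mathrm{tr}\,Q\le2\sqrt d\|Q\|_2=\mathcal O(d/m^{3/2})$.

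For $k\ge2$, first sum Eq. (S3) over $X=xe_i^\dagger$, and over their adjoints, where $e_i$ runs through an orthonormal basis. This yields
$$
\mathbb EZ^\dagger Z,\ \mathbb EZZ^\dagger\le H:=dQ+(\mathrm{tr}\,Q)I,\qquad \|H\|=\mathcal O(1),\qquad \|H\|_2\le2d\|Q\|_2 .
$$
Substitute $\hat\rho_i=\rho+Z_i$ into $\mathrm{tr}(O\hat\rho_1\cdots\hat\rho_k)-\mathrm{tr}(O\rho^k)$. The $Z_i$ are independent, and the resulting $2^k-1$ terms are of two kinds.

A term with one factor $Z_i$ equals $\mathrm{tr}(XZ_i)$ with $X=\rho^{k-i}O\rho^{i-1}$. Because $k\ge2$, we have $\|X\|_2\le1$. Its second moment is at most $2\|Q\|=\mathcal O(d/m^2)$.

Every other term equals $\mathrm{tr}(XZ_i)$ with $X=B_0Z_{i_1}B_1\cdots Z_{i_q}B_q$ independent of $Z_i$. Here $q\ge1$ and the $B$'s are fixed contractions. Averaging over one factor at a time gives
$$
\mathbb EXX^\dagger\le\|H\|^{q-1}B_0HB_0^\dagger,\qquad \mathbb EX^\dagger X\le\|H\|^{q-1}B_q^\dagger HB_q .
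$$
By Eq. (S3), the second moment is $\mathcal O(\|Q\|_2\|H\|_2)=\mathcal O(d^2/m^3)$, which is $\mathcal O(d/m^2)$.

Chebyshev's inequality and a union bound over $k\le t$ give the stated errors with probability $0.95$ for the idealized data. Lemma S1 completes the proof. ∎

## S3. Lower bounds for an arbitrary measurement setting

### A. Proof overview and an absorption lemma

Fix a POVM $\{F_b\}$ with at most $m$ nonzero effects. Let $V$ be their real span, which contains $I$, and let $E_1,E_2,\dots$ be a Hilbert–Schmidt orthonormal basis of $V$. Write $X_V$ for the projection of $X$ onto $V$. The outcome law of the state $M/\mathrm{tr}M$ depends only on $M_V$.

We hide a change of $M$ under the positive noise
$$
\mathcal W=\sum_{k\ge0}2^{-k-1}W_k,\qquad W_k=G_kG_k^\dagger/r,
$$
where the $G_k$ are independent $d\times r$ Gaussian matrices. By Eq. (S1), $\mathbb E\mathcal W=I$ and $\mathrm{Var}\,\mathrm{tr}(E\mathcal W)=\|E\|_2^2/(3r)$. Each $W_k$ absorbs most of the change visible in $V$ and passes a smaller remainder to $W_{k+1}$.

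Fix a matrix $\Lambda\ge0$, a seminorm $\|\cdot\|_*$, and $\delta\ge0$. A random Hermitian matrix $X$ is *admissible* if
$$
\mathbb E[\mathrm{tr}(EX)^2]\le\mathrm{tr}(E\Lambda E)\quad\text{for all }E\in V.
$$
A *splitting* of a random Hermitian $X$ is a pair $(B,\ell)$ of functions of $X$, with $\ell$ Hermitian, such that
$$
X-B-B^\dagger-\ell\perp V,\qquad \mathbb EBB^\dagger\le\frac r{64}\Lambda,\qquad \mathbb E\|B\|_2^2\le m,\qquad \mathbb E\|\ell\|_*\le\delta .
$$

**Lemma S4 (Absorption).** *Suppose every admissible matrix has a splitting. Let $(f,X)$ be a random pair independent of the $G_k$, where $X$ has a splitting and $f$ is a $C^1$ function near the positive semidefinite cone. On the cone, assume that $|f|\le1$, that $|\partial_Yf|\le\|Y\|_*$ for all Hermitian $Y$, and that $\partial_Yf=0$ for $Y\perp V$. Then*
$$
|\mathbb E\,\partial_Xf(\mathcal W)|\le8\sqrt{rm}+2\delta .
$$

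*Proof.* Set $X_0=X$. Given a splitting $(B_k,\ell_k)$ of $X_k$, define
$$
X_{k+1}=4\big[B_k(I-W_k)+(I-W_k)B_k^\dagger\big].
$$
The matrix $B_k$ is independent of $W_k$. For $E\in V$, Eq. (S1) therefore gives
$$
\mathbb E[\mathrm{tr}(EX_{k+1})^2]=\frac{16}r\mathbb E\|EB_k+B_k^\dagger E\|_2^2\le\frac{64}r\mathbb E\|EB_k\|_2^2\le\mathrm{tr}(E\Lambda E).
$$
So $X_{k+1}$ is admissible and the construction continues. Modulo $V^\perp$,
$$
X_k=(B_kW_k+W_kB_k^\dagger)+\ell_k+X_{k+1}/4 .
$$
Gaussian integration by parts along $G_k\mapsto(I+\tau B_k)G_k$, with all other variables fixed, yields
$$
2^{-k-1}\,\mathbb E\,\partial_{B_kW_k+W_kB_k^\dagger}f(\mathcal W)=r\,\mathbb E\big[f(\mathcal W)\,\mathrm{tr}\big((B_k+B_k^\dagger)(W_k-I)\big)\big].
$$
By Eq. (S1) and Cauchy–Schwarz, the right side has modulus at most $2\sqrt{rm}$. Thus $u_k=|\mathbb E\,\partial_{X_k}f(\mathcal W)|$ satisfies
$$
u_k\le2^{k+2}\sqrt{rm}+\delta+u_{k+1}/4 .
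$$
The $u_k$ are uniformly bounded, because $\mathbb E\|(X_k)_V\|_2^2\le m\|\Lambda\|$ for $k\ge1$. Iterating the recursion proves the lemma. ∎

### B. Proof of Theorems 2(i) and 4

Let $c_1=1/1200$ and take $c\le c_1$. We may assume $0<\epsilon\le c_1\sqrt{d/m}$, since Theorem 2(i) is immediate for larger $\epsilon$. Choose
$$
r=\lfloor c_1^2d/(m\epsilon^2)\rfloor\ge c_1^2d/(2m\epsilon^2).
$$

*The hard instances.* Let $O$ be a uniformly random nonidentity Pauli operator. For $|\theta|\le8\epsilon$, put $M_\theta=I+\theta O+\mathcal W$. The normalized state has expectation value
$$
\frac{\theta d+\mathrm{tr}(O\mathcal W)}{d+\mathrm{tr}\,\mathcal W}.
$$
By Chebyshev's inequality, $\mathrm{tr}\,\mathcal W\le2d$ and $|\mathrm{tr}(O\mathcal W)|\le4\epsilon d$ except with probability $\mathcal O(1/d+m/d^2)$. This is at most $1/12$ for small $c$. On this event, the expectation value at $\theta=\pm8\epsilon$ has sign $\pm$ and modulus above $\epsilon$.

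Given the POVM and the protocol's other randomness, let $\varphi_O(M)$ be the mean sign of the output on the state $M/\mathrm{tr}M$. The sign is correct with probability at least $7/12$ at both endpoints, so
$$
\mathbb E\varphi_O(M_{8\epsilon})-\mathbb E\varphi_O(M_{-8\epsilon})\ge1/3. \tag{S6}
$$

*The seminorm.* The one-shot score in direction $Y$ is $\mathrm{tr}(F_bY)/\mathrm{tr}(F_bM)$ minus its mean. We always have $M_\theta\ge I/2$ and $\mathrm{tr}M_\theta\ge d$. Cauchy–Schwarz therefore gives $|\partial_Y\varphi_O|\le\|Y\|_*$, where
$$
\|Y\|_*^2=\frac{2N}d\sum_b\frac{\mathrm{tr}(F_bY)^2}{\mathrm{tr}F_b}.
$$

*Two splittings.* Take $\Lambda=I$ and $\kappa=r/128$. The operator $\Theta=\sum_iE_i^2$ has trace at most $m$. Its spectral projector $P$ for eigenvalues above $\kappa$ thus has rank $h\le m/\kappa$. Write $P^\perp=I-P$.

For admissible $X$, the coefficients of $X_V$ in the basis $E_i$ have second-moment matrix at most the identity. It follows that $\mathbb EX_V^2\le\Theta$ and $\mathbb E\|X_V\|_2^2\le m$. Also, $\mathbb E|\mathrm{tr}(YX_V)|^2\le\|Y\|_2^2$ for every complex $Y$, which implies $\mathbb E(PX_VP)^2\le hP$. Set
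$$
B=\tfrac12P^\perp X_V(I+P),\qquad \ell=PX_VP .
$$
Then $B+B^\dagger+\ell=X_V$, $\|B\|_2\le\|X_V\|_2$, and $\mathbb EBB^\dagger\le P^\perp\Theta P^\perp\le\kappa P^\perp$. Moreover,
$$
\mathbb E\|\ell\|_*^2\le\frac{2N}d\sum_b\frac{\|PF_bP\|_2^2}{\mathrm{tr}F_b}\le\frac{2N}d\sum_b\mathrm{tr}(PF_b)=\frac{2Nh}d .
$$
This is a splitting with $\delta=16\sqrt{Nm/(rd)}$.

If $r\ge128\sqrt m$, then $h\le\kappa$ and a second splitting is available. The matrix $B'=B+\ell/2$ obeys $\|B'\|_2\le\|X_V\|_2$ and
$$
\mathbb EB'B'^\dagger\le2\kappa P^\perp+\tfrac12hP\le\frac r{64}I .
$$
Hence $(B',0)$ is a splitting with $\delta=0$.

*Completing the proof.* Orthogonality of the Pauli operators gives $\mathbb E[\mathrm{tr}(EO)^2]\le2\|E\|_2^2/d$, so $\sqrt{d/2}\,O$ is admissible. Apply Lemma S4 to $f(\cdot)=\varphi_O(I+\theta O+\cdot)$, integrate over $\theta$, and average over the protocol's randomness. With Eq. (S6), this gives
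$$
\frac13\le16\epsilon\sqrt{2/d}\,\big(8\sqrt{rm}+2\delta\big)\le\frac16+\frac{46\,\epsilon\delta}{\sqrt d}.
$$
The value $\delta=0$ is impossible. Hence $r<128\sqrt m$, which yields $\epsilon=\Omega(\sqrt d/m^{3/4})$. Inserting the value of $\delta$ from the first splitting yields $N=\Omega(rd^2/(m\epsilon^2))=\Omega(d^3/(m^2\epsilon^4))$. ∎

### C. A weakly measured subspace

For moments we need $r=\Theta(m/d)$, which is generally too small for the second splitting above. Instead, we find a large subspace on which changes can still be absorbed.

**Lemma S5.** *Let $r\ge128m/d$ and $\eta>0$. There are a matrix $\Lambda$ and a projector $P\le\Lambda$ of rank at least $d/2$ such that every admissible $X$ has a splitting with $\mathbb E\|\ell\|_2\le\sqrt{\eta m}$.*

*Proof.* Put $\kappa=r/64$, $\Gamma(\Lambda)_{ij}=\mathrm{Re}\,\mathrm{tr}(E_i\Lambda E_j)$, and $\Gamma_\eta=\Gamma+\eta I$. Choose $\Lambda$ to minimize
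$$
\ln\det\Gamma_\eta(\Lambda)-\kappa\ln\det\Lambda\qquad\text{over }0<\Lambda\le I .
$$
A minimizer exists because the objective tends to $+\infty$ as $\det\Lambda\to0$. Define
$$
\Theta=\sum_{i,j}(\Gamma_\eta^{-1})_{ij}\,\Lambda^{1/2}E_iE_j\Lambda^{1/2}\ge0,\qquad \mathrm{tr}\,\Theta=\mathrm{tr}(\Gamma_\eta^{-1}\Gamma)\le m .
$$
The derivative of the objective along $\Lambda^{1/2}(I+\tau H)\Lambda^{1/2}$ at $\tau=0$ is $\mathrm{tr}[(\Theta-\kappa I)H]$. Every $H\le0$ is a feasible direction, so $\Theta\le\kappa I$.

Let $P$ project onto the kernel of $I-\Lambda$. Then $P\le\Lambda$, and $H=I-P$ is also feasible. Therefore $\kappa\,\mathrm{rank}(I-P)\le\mathrm{tr}\,\Theta\le m$, which gives $\mathrm{rank}\,P\ge d/2$.

For admissible $X$, let $x_i=\mathrm{tr}(E_iX)$ and $y=\Gamma_\eta^{-1}x$. Admissibility says $\mathbb Exx^{\top}\le\Gamma$, so $\mathbb Eyy^{\top}\le\Gamma_\eta^{-1}$. Set
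$$
B=\tfrac12\Lambda\sum_iy_iE_i,\qquad \ell=\eta\sum_iy_iE_i .
$$
Then $\mathrm{tr}[E_i(B+B^\dagger+\ell)]=(\Gamma_\eta y)_i=x_i$. Furthermore, $\mathbb EBB^\dagger\le\Lambda^{1/2}\Theta\Lambda^{1/2}$, which is at most $\kappa\Lambda$ and has trace at most $m$. Finally, $\mathbb E\|\ell\|_2^2\le\eta^2\,\mathrm{tr}\,\Gamma_\eta^{-1}\le\eta m$. ∎

### D. Concentration of the state moment

For $g\in\mathbb C^d$, put $M(g)=I+gg^\dagger+\mathcal W$. By unitary invariance, $\mathbb E_{\mathcal W}\|M(g)\|_t$ is a function $\Phi(x)$ of $x=\|g\|^2$.

**Lemma S6.** *Let $t\ge2$, $d,r\ge128$, and $x'\ge x=\|g\|^2\ge d/2$. Then, with an absolute implied constant,*
$$
\Phi(x')-\Phi(x)\ge\frac{x'-x}2,\qquad \mathrm{Var}_{\mathcal W}\|M(g)\|_t=\mathcal O\Big(\frac1r+\frac d{r^3}\Big).
$$

*Proof.* The function $\Phi$ is convex and satisfies $\Phi(x)\ge x$. Also,
$$
\Phi(0)^2\le\mathbb E\|I+\mathcal W\|_2^2=4d+\frac{d^2}{3r}\le\frac{d^2}{16}.
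$$
Its slopes beyond $x$ are therefore at least $(x-d/4)/x\ge1/2$.

The gradient of $\|M\|_t$ is $D=(M/\|M\|_t)^{t-1}$. Since $t\ge2$ and $\|M\|_t\ge x$, we have $D^2\le M^2/x^2$. The Poincaré inequality gives
$$
\mathrm{Var}\|M\|_t\le\frac2r\sum_k4^{-k-1}\,\mathbb E\,\mathrm{tr}(D^2W_k)\le\frac{\mathbb E\,\mathrm{tr}(M^2\mathcal W)}{rx^2}.
$$
Now $M^2\le3(I+xgg^\dagger+\mathcal W^2)$, and convexity gives $\mathbb E\,\mathrm{tr}\,\mathcal W^3\le\mathbb E\,\mathrm{tr}\,W_0^3$. By Eq. (S1), the numerator is $\mathcal O(x^2+d+d^3/r^2)$. ∎

### E. Proof of Theorem 2(ii)

Set $r=\lceil Am/d\rceil$ and $\theta_0=c_2/\sqrt{rm}$. We choose absolute constants in this order: $c_2$ small, then $A\ge128$ large, then $c$ small. Note that $d\ge1/c$ and $\theta_0=\Theta(\sqrt d/m)$. Suppose for a contradiction that $\epsilon\le8^{-t}\theta_0/16$.

*A smooth test.* Draw a Gaussian vector $g$ independently of $\mathcal W$. By averaging, fix the POVM and the protocol's other randomness so that it succeeds with probability at least $2/3$ on the random state $M(g)/\mathrm{tr}M(g)$.

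Clip its output $\hat p$ to $[0,1]$. On the state $M/\mathrm{tr}M$, use $\hat u=\hat p^{1/t}\,\mathrm{tr}M$ as an estimate of $\|M\|_t$. Choose a smooth $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/16]$ and $1$ on $[3/16,\infty)$, and define
$$
\varphi_g(M)=\mathbb E_{\rm outcomes}\ \phi\!\left(\frac{\hat u-\Phi(\|g\|^2)}{\theta_0d}\right).
$$
Since $I\in V$, this function depends on $M$ only through $M_V$. On $M\ge I$, it obeys $|\partial_Y\varphi_g|\le\lambda\|Y\|_2$ for some finite $\lambda$ independent of $g$.

Take $\|\cdot\|_*=\lambda\|\cdot\|_2$, and apply Lemma S5 with $\eta$ small enough that we may take $\delta=1$. With the resulting projector $P$, put $g_\theta=e^{\theta P}g$.

*The test separates the endpoints.* The relative entropy of $g_{\theta_0}$ with respect to $g$ is $\mathcal O(d\theta_0^2)$. By Pinsker's inequality, the protocol therefore succeeds on $M(g_{\theta_0})$ with probability at least $2/3-\mathcal O(c_2)$.

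For each $\theta\in\{0,\theta_0\}$, consider the events
$$
\|g\|^2\ge\frac d2,\qquad \|Pg\|^2\ge\frac d4,\qquad \mathrm{tr}M(g_\theta)\le4d,\qquad
\big|\|M(g_\theta)\|_t-\Phi(\|g_\theta\|^2)\big|\le\frac{\theta_0d}{32}.
$$
The first three fail with probability $\mathcal O(1/d)$. Given the first, Lemma S6 and Chebyshev's inequality bound the failure probability of the last by
$$
\mathcal O\!\left(\frac1{c_2^2}\Big[\frac m{d^2}+\frac m{dr^2}\Big]\right)=\mathcal O\!\left(\frac{c+A^{-2}}{c_2^2}\right).
$$
With our choice of constants, at either endpoint the protocol succeeds and all four events hold with probability at least $7/12$.

In that case $p_t^{1/t}\ge1/8$, so
$$
|\hat u-\|M\|_t|\le4d\cdot8^{t-1}\epsilon\le\theta_0d/32 .
$$
Also $\|g_{\theta_0}\|^2-\|g\|^2\ge\theta_0d/2$, so Lemma S6 gives $\Phi(\|g_{\theta_0}\|^2)-\Phi(\|g\|^2)\ge\theta_0d/4$. Thus $\phi$ takes the value $0$ at $\theta=0$ and the value $1$ at $\theta=\theta_0$. Consequently,
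$$
\mathbb E\varphi_g(M(g_{\theta_0}))-\mathbb E\varphi_g(M(g))\ge1/6. \tag{S7}
$$

*The noise hides the path.* Write $\frac{\mathrm d}{\mathrm d\theta}g_\theta g_\theta^\dagger=2e^{2\theta}P+X'$, where $X'$ is centered. For $E\in V$, Eq. (S1) and $P\le\Lambda$ give
$$
\mathbb E[\mathrm{tr}(EX')^2]=\|e^{\theta P}(EP+PE)e^{\theta P}\|_2^2\le4e^{4\theta}\,\mathrm{tr}(E\Lambda E).
$$
Hence $X'/(2e^{2\theta})$ is admissible. The deterministic matrix $2P$ has the splitting $(P,0)$, because $r\ge64$ and $m\ge d$.

Apply Lemma S4 to both parts, with $f(\cdot)=\varphi_g(I+g_\theta g_\theta^\dagger+\cdot)$, and integrate over $\theta$. The left side of Eq. (S7) is then at most
$$
3e^{2\theta_0}\theta_0\big(8\sqrt{rm}+2\big)=\mathcal O(c_2).
$$
This contradicts Eq. (S7) for small $c_2$. ∎

## S4. Lower bound without ancillary qubits

*Proof of Theorem 3.* Let $\psi$ be a Haar-random unit vector and $\rho=\psi\psi^\dagger$. Let $H$ be an independent Hermitian matrix with density proportional to $e^{-d\,\mathrm{tr}H^2/2}$. Take $\theta=1/10$, choose a uniformly random sign, and put
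$$
O=(H\pm\theta\psi\psi^\dagger)/3 .
$$
As $d\to\infty$, we have $\|H\|\to2$ and $\psi^\dagger H\psi\to0$ in probability. With probability $1-o(1)$, therefore, $\|O\|\le1$ and $\mathrm{tr}(O\rho^t)=\pm1/30+o(1)$ for every $t$. A protocol with error $1/40$ would find the sign with probability at least $2/3-o(1)$.

Condition on the measured basis and on the Born probabilities $q_b$. The outcomes then carry no further information, and the phases of $\psi$ in this basis are independent and uniform. Let $\psi'$ be a conditionally independent copy of $\psi$.

For either sign, the $\chi^2$ divergence of the conditional law of $3O$ from the law of $H$ satisfies
$$
1+\chi^2=\mathbb E\,e^{\theta^2d|\psi^\dagger\psi'|^2}
=\mathbb E\exp\Big(2\theta\sqrt d\ \mathrm{Re}\,\bar z\sum_bq_be^{\mathrm i\alpha_b}\Big)
\le\frac1{1-\theta^2d\sum_bq_b^2},
$$
whenever the denominator is positive. Here $z$ is a standard complex normal, the $\alpha_b$ are independent uniform phases, and we used $\mathbb Ee^{x\cos\alpha}\le e^{x^2/4}$.

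By the law of large numbers, $d\sum_bq_b^2\to2$ in probability. When this sum is at most $3$, each conditional law is within total variation distance $\frac12\sqrt{\chi^2}<0.09$ of the law of $H$. The sign can therefore be found with probability at most $0.59+o(1)$, a contradiction. ∎

## S5. Comparison with previous works

### A. Estimation with few settings

The closest work is Ref. [8], from which we take the model and the target quantities. Its single-setting guarantee is $\mathcal O(\sqrt{\mathfrak B/m})$, where $\mathfrak B=\max\{\mathrm{tr}(O_0^2),1\}$ and $O_0$ is the traceless part of $O$. Its lower bound concerns shots at constant accuracy. At low precision, CBNE needs fewer shots than Algorithm 1, and it admits efficient circuits.

Common randomized measurements [4] reduce the variance caused by reusing bases by subtracting a reference state. Shadow bootstrapping [5] learns that reference from the data, and achieves pure-state and low-rank tomography with nearly minimal settings. Reference [11] studies the size of the ensemble from which shadow bases are drawn, and Ref. [12] counts the bases needed for observables known in advance. One ancilla also suffices to simulate any POVM with constant success probability [13], but that simulation randomizes over many settings.

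### B. Origins of the techniques

The completion of a low-rank state from a few measured rows appears in Ref. [14]. Combining a low-rank approximation with an unbiased estimate of the residual is the idea of Hutch++ and Nyström++ [15,16]. Telescoping over levels is the principle of multilevel Monte Carlo [17]. Random compression that preserves expectation values appears in Refs. [18,19]. MNE combines these ideas by shortening the measured columns as the rank grows.

The iteration in Lemma S4 is modeled on Gross's golfing scheme [20], which was introduced to prove recovery guarantees. The rescaling in Lemma S5 is a constrained relative of Forster's transform [21]. Yang [22] uses integration by parts and Fisher information to bound general linear sketches of Schatten norms, with Gaussian-smoothed instances that need not be positive. Section S4 uses the second-moment method for spiked Wigner matrices [23].
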